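\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\usepackage{amsthm,amsmath,amssymb,tikz}
\usepackage{natbib}
\setcitestyle{authoryear,round}

\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\DID}{\mathrm{DID}}

\title{Using backdoor path lengths to determine what pre-trends identify in continuous-time difference-in-differences studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Difference-in-differences (DID) studies usually defend parallel trends by inspecting trends before treatment, although in general these pre-trends imply nothing about later ones. We show that in continuous time a causal diagram determines how informative they are. In our model, variables are updated at independent Poisson times by nonparametric mechanisms that vary smoothly with calendar time. The outcome is a bounded function of one variable, plus unit effects, arbitrary period effects and mean-zero noise. Unmeasured confounding may be time-varying and non-additive, and outcomes may affect later outcomes. Let $m$ be the length of the shortest open backdoor path among the time-varying variables. (i) If selection depends only on the past, extrapolating the pre-trend over a horizon $\delta$ has bias $O(\delta^m)$. This order is attained in every diagram with finite $m$, even with exactly parallel pre-trends. (ii) If, in addition, only treatment and outcome are measured, the leading term of the treatment effect is identified if and only if the shortest causal path has length less than $m$. (iii) If mechanisms do not change over time, parallel pre-trends are necessary and sufficient for parallel trends exactly when $m=\infty$. (iv) If selection may depend on the future and $m$ is finite, the possible confounding curves, away from the end of the study, form exactly one smoothness class, whose order is a second path length. We illustrate the results with Medicaid expansion under the U.S. Affordable Care Act.
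\end{abstract}

\section{Introduction}
Difference-in-differences (DID) attributes to a treatment any change in the gap between treated and untreated groups. It rests on parallel trends, the assumption that this gap would have stayed constant without treatment. The evidence offered is usually the behavior of the gap before treatment. A flat pre-trend is read as support, and a sloped one is extrapolated or used to bound the bias. Each of these steps needs an assumption linking the two periods, since parallel pre-trends can hold while parallel trends fails, and conversely \citep{lechner}.

\citet{renson} asked what a causal diagram can contribute. In the two-period design they singled out three features that count against parallel trends: an effect of the earlier outcome on treatment, different minimal adjustment sets for the two outcomes, and an effect of the earlier outcome on the later one. When all three are absent, one must still assume that confounding is constant over time on the additive scale, an equality that the diagram cannot supply. They left the relation between pre-trends and the diagram as an open problem.

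In this paper we solve that problem for a nonparametric class of continuous-time models. We enlarge the two-way fixed effects model to
\[
Y_t^0=\alpha(U)+\lambda_t+Z_t+e_t .
\]
Here $U$ collects all time-invariant variables, $\lambda_t$ is an arbitrary period effect, and $e_t$ is mean-zero noise. The new term $Z_t$ is a bounded output of a causal system whose variables, measured or not, are updated at independent Poisson times by mechanisms that vary smoothly with $t$. Selection into treatment may depend in any way on $U$ and on the histories of the treatment's parents. All three of the features above are allowed, and we assume neither faithfulness nor any equality between confounding associations.

The usual backdoor criterion asks whether an open backdoor path exists. We find that the value of pre-trends depends on the \emph{length} $m$ of the shortest such path, where paths through time-invariant variables are ignored. When selection depends only on the past, the pre-trend predicts the untreated gap at time $\delta$ with error $O(\delta^m)$, and this order is sharp for every diagram (Theorem~\ref{thm:order}). An effect whose shortest causal path has length $\ell$ first appears at order $\delta^\ell$. We show that its leading coefficient is identified from treatment and outcome data if and only if
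\[
\ell<m
\]
(Theorem~\ref{thm:id}). For this purpose backdoor paths need not be blocked or offset. It is enough that they be longer than the causal path. Two further results concern the whole study period. Theorem~\ref{thm:exact} characterizes the diagrams in which, under time-constant mechanisms, parallel pre-trends are equivalent to parallel trends. Theorem~\ref{thm:class} describes all confounding curves that the other diagrams allow when selection can depend on the future.

Section 2 reviews earlier work, and Section 3 defines the estimands, diagrams and model. Section 4 gives the results, Section 5 applies them to Medicaid expansion, and Section 6 discusses limitations. The longer proofs are in the appendices.

\section{Previous literature}
Our starting point is \citet{renson}. Their arguments use the result of \citet{ghanem} that parallel trends holds for every selection rule based on given variables exactly when the untreated trend is mean independent of those variables. Other graphical treatments of DID include \citet{kim}, \citet{zhang} and, with covariates and several periods, \citet{rodrigues}. In these three papers identification comes from an assumed equality between confounding effects, which makes backdoor paths cancel.

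A second literature restricts the shape of the untreated gap directly. \citet{mora}, \citet{egami} and \citet{anteneh} take it to be a polynomial, and the higher-order DID contrasts used below come from this work. \citet{rambachan} consider, among other restrictions, a bound on its second differences. We derive restrictions of this kind from a diagram and determine the order that the diagram supports. It is well known that selection on outcomes can produce a dip at the treatment date \citep{ashenfelter}. The idea that effects are abrupt while confounding is gradual also underlies the timing-of-events method \citep{abbring} and some event studies \citep{kleven}. Our results say how gradual confounding must be in a given diagram.

Our model is a version of the continuous-time Bayesian networks of \citet{nodelman}, and our diagrams are closely related to local independence graphs \citep{didelez}; see also \citet{aalen}. The construction from Poisson clocks, and the fact that influence needs a chain of updates to cross a graph, are standard for interacting particle systems \citep{liggett}. For linear systems, \citet{baldovin} relate the onset of a response to the shortest directed path, and \citet{varando} and \citet{hansen} expand stationary covariances over treks. To our knowledge, the link between backdoor path length and pre-trends, its converses, and the identification criterion $\ell<m$ are new.

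\section{Methods}
\subsection{Difference-in-differences}
Units are followed over $t\in[-T,T]$, and those with $A=1$ are treated just after time $0$. Let $Y_t^a$ be the potential outcome under $A=a$. We assume $Y_t=Y_t^A$, and $Y_t^1=Y_t^0$ for $t\le0$.

Let $X$ be a possibly empty set of measured time-varying covariates that are unaffected by treatment. We adjust for $X$ by restricting attention to \emph{stayers}, as is common in nonseparable panel models \citep{hoderlein}. Thus $E$ denotes the event that $X$ does not change during $[-T,T]$; without covariates, $E$ is the whole population. Put $p_a=\Pr(A=a,E)$ and assume $p=\min(p_0,p_1)>0$. Define
\begin{align*}
\gamma(t)&=\E(Y_t\mid A=1,E)-\E(Y_t\mid A=0,E) &&\text{(observed gap)},\\
b(t)&=\E(Y^0_t\mid A=1,E)-\E(Y^0_t\mid A=0,E) &&\text{(confounding curve)},\\
\tau(t)&=\E(Y^1_t-Y_t^0\mid A=1,E) &&\text{(effect in the treated)}.
\end{align*}
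Then $\gamma=b+\tau$, and $\tau(t)=0$ for $t\le0$.

\begin{definition}[Parallel trends and pre-trends]
Parallel trends holds if $b$ is constant on $[0,T]$. Pre-trends are parallel if $b$ is constant on $[-T,0]$.
\end{definition}

The DID contrast of order $k$ with spacing $\delta$ is
\begin{equation}\label{eq:did}
\DID_k(\delta)=\sum_{j=0}^k(-1)^j\binom kj\gamma(\delta-j\delta)
=\tau(\delta)+\sum_{j=0}^k(-1)^j\binom kj b(\delta-j\delta).
\end{equation}
Ordinary DID is $k=1$, and $k=2$ removes a linear pre-trend. The bias is a $k$th difference of $b$.

\subsection{Causal diagrams}
A diagram $G$ is a directed graph on $V\cup\{A\}$, where $V$ is a finite set of time-varying variables. It contains the covariates $X$, none of which is a descendant of $A$, and an outcome node $Y\notin X$. An arrow $u\to v$ allows the current value of $u$ to affect how $v$ changes. Cycles are allowed. Every variable may depend on its own current value, and $U$ may affect every node. These dependencies are not drawn.

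We write $pa(v)$ for the parents of $v$ in $V$. Ancestors are computed after deleting the arrows out of $A$, and each node is its own ancestor. A \emph{backdoor path of length $n$} is a sequence of distinct nodes $A,v_1,\dots,v_n=Y$ with a specified arrow between consecutive nodes, the first being $A\leftarrow v_1$. An interior node is a \emph{collider} if both of its arrows on the path point into it. The path is \emph{open} if no non-collider is in $X$ and every collider is an ancestor of a node in $X$. This is the usual notion of $d$-connection given $X$ \citep{pearl}. The path is \emph{weakly open} if no non-collider is in $X$ and every collider is an ancestor of a node in $X\cup\{A\}$.

\begin{definition}[Path lengths]
Let $m$ be the length of the shortest open backdoor path, and $m^*$ that of the shortest weakly open one. Let $\ell$ be the number of arrows on the shortest directed path from $A$ to $Y$. Each is $\infty$ if there is no such path.
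\end{definition}

We have $m^*\le m$, with equality if either is at most $2$. Also, $m=1$ exactly when $G$ contains $Y\to A$.

\subsection{Data-generating model}\label{sec:model}
\emph{Dynamics.} The distribution of $U$ is unrestricted, and $U$ may contain the whole history before $-T$. Each $v\in V$ has a state $S_v(t)$ in a standard Borel space, with $S_v(-T)$ a function of $U$. Each $v$ also has a Poisson clock of finite rate $\Lambda_v$, and $\Lambda=\sum_v\Lambda_v$. The clocks are independent of each other and of $U$. A state changes only when its clock rings. At a ring at time $t$,
\begin{equation}\label{eq:update}
S_v(t)=f_v\{S_v(t-),S_{pa(v)}(t-),U,\varepsilon\},\qquad
\varepsilon\sim q_v\{\,\cdot\mid t,S_v(t-),S_{pa(v)}(t-),U\}.
\end{equation}
Here $f_v$ is any measurable function and $q_v$ is a density on $[0,1]$. The error $\varepsilon$ is the quantile transform of an independent uniform variable attached to the ring. This defines the untreated trajectories $S=S^0$. The treated trajectories $S^1$ use the same $U$, clocks and uniform variables, but after time $0$ the children of $A$ use another pair $(f_v^1,q_v^1)$.

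\begin{assumption}[Smooth mechanisms]\label{asn:smooth}
Each error density is infinitely differentiable in $t$. It and each of its $t$-derivatives are bounded functions of all arguments.
\end{assumption}

Mechanisms are \emph{stable} if all error densities equal $1$. Since $f_v$ is arbitrary, this covers every update rule that does not depend on calendar time. In particular it covers finite-state continuous-time Bayesian networks whose bounded transition rates depend on $U$. Stability does not require the process to be stationary.

\emph{Selection.} Given $U$, the clocks and the uniform variables, $A=1$ with probability
\begin{equation}\label{eq:select}
\pi=\pi\big(U,\{S_{pa(A)}(t):t\le t_A\}\big),
\end{equation}
for an arbitrary measurable function $\pi$. Selection is \emph{without foresight} if $t_A=0$. We \emph{allow foresight} by taking $t_A=T$.

\emph{Outcome.} For an integrable $\alpha(U)$, arbitrary constants $\lambda_t$, and a function $h$ with $|h|\le H<\infty$,
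\begin{equation}\label{eq:outcome}
Y_t^a=\alpha(U)+\lambda_t+Z_t^a+e_t^a,\qquad Z_t^a=h\{S_Y^a(t),U\}.
\end{equation}
The residual $e_t^a$ has mean zero given $(U,A,S^0,S^1)$, and its distribution is otherwise unrestricted. We write $Z_t=Z_t^0$. The case $h=0$ is the two-way fixed effects model. Because $\lambda_t$ can jump at time $0$, a comparison group is needed.

From now on, a \emph{model for $G$} is one that satisfies (\ref{eq:update})--(\ref{eq:outcome}) and Assumption~\ref{asn:smooth}. A quantity is \emph{identified} in a class of models if any two of them with the same distribution of the observed data give it the same value.

\subsection{Motivating example}
As in \citet{renson}, let $A$ indicate that a U.S. state expanded Medicaid in 2014, and let $Y_t$ be its uninsurance rate. Figure~\ref{fig:medicaid} shows a hypothetical diagram. Fixed features such as geography belong to $U$. Coverage in the two groups of states was already diverging before 2014 \citep{anteneh}, so an analyst must decide whether that divergence can be extrapolated.

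\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,line width=0.7pt,
 every node/.style={draw,rounded corners,inner sep=3pt}]
\node (a) at (0,0) {$A$};
\node (y) at (7,0) {$Y$};
\node (f) at (3.5,1.1) {hospital finances};
\node (b) at (3.2,-1.1) {state budget};
\node (e) at (7,-1.1) {employment};
\node (l) at (0,-2.2) {political lean};
\node (p) at (3.8,-2.2) {labor policy};
\draw[->] (a)--(y); \draw[->] (y)--(f); \draw[->] (f)--(a);
\draw[->] (e)--(b); \draw[->] (b)--(a); \draw[->] (e)--(y);
\draw[->] (l)--(a); \draw[->] (l)--(p); \draw[->] (p)--(e);
\end{tikzpicture}
\caption{With $X=\emptyset$, the open backdoor paths have lengths $2$, $3$ and $4$. Hence $m=2$, while $\ell=1$. Time-invariant variables may affect every node and are not drawn.}
\label{fig:medicaid}
\end{figure}

\section{Results}
Two stationary examples show why length matters. Suppose first that the outcome is a fair sign redrawn at rate $1$, and that units are treated when it is positive at time $0$. Then $m=1$ and $b(t)=2e^{-|t|}$, which has a kink at the treatment date. Suppose instead that a hidden variable has these dynamics and determines treatment, and that the outcome copies it at rate $1$. Then $m=2$, and
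\[
b(t)=2\int_0^\infty e^{-s}e^{-|t-s|}\,ds=
\begin{cases}e^t,&t\le0,\\(1+2t)e^{-t},&t>0.\end{cases}
\]
Now the slope is continuous at $0$, and the first jump is in the second derivative.

\subsection{Preliminaries: confounding curves and backdoor paths}
The first lemma shows that confounding is smooth over a time window, apart from the contribution of units in which an entire backdoor path is updated during that window. Products over a path run over its nodes other than $A$.

\begin{lemma}[Local decomposition]\label{lem:upper}
Let $I=[t_0,t_1]\subseteq[-T,T]$ have length $|I|>0$. Let $\mathcal P$ be the set of open backdoor paths if $t_1\ge t_A$, and the set of weakly open ones otherwise. In every model for $G$, we can write $b=b_1+b_2$ on $I$, where $b_1$ is infinitely differentiable and
\[
|b_1^{(k)}|\le\frac Hp M_k\quad(k\ge1),\qquad
|b_2|\le\frac Hp\sum_{P\in\mathcal P}\prod_{v\in P}(\Lambda_v|I|).
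\]
The constant $M_k$ depends only on $k$, $T$, $\Lambda$ and the bounds in Assumption~\ref{asn:smooth}. For stable mechanisms one can take $M_k=(2\Lambda)^k$.
\end{lemma}

The proof is in Appendix~\ref{app:upper}. Its idea is that, when no such path is updated, selection can depend on the order and results of the updates that drive the outcome, but not on their times. Averaging over those times smooths the outcome.

The second lemma is a converse. A single path of length $n$ can integrate a selection rule exactly $n$ times, and a time-invariant confounder can supply the constants of integration.

\begin{lemma}[Attainable curves]\label{lem:lower}
Let $P$ be a weakly open backdoor path of length $n$. There are smooth positive functions $w_1,\dots,w_n$ on $[-T,T)$ with the following properties. Put
\[
\mathcal D=\Big(\frac1{w_1}\frac d{dt}\Big)\cdots\Big(\frac1{w_n}\frac d{dt}\Big).
\]
Let $J$ be $[-T,T)$, or $[-T,T']$ with $0<T'<T$. Let $y:J\to\mathbb R$ have a locally Lipschitz $(n-1)$th derivative, with $\mathcal Dy$ essentially bounded.
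\begin{enumerate}
\item[(a)] Allowing foresight, some stable finite-state model for $G$ has $b=y$ on $J$. In this model $Y_t^0=Y_t^1=Z_t$ and $\Pr(A=1\mid E)=1/2$.
\item[(b)] If $P$ is open and $\mathcal Dy$ is constant for $t>0$, the model can be chosen without foresight.
\item[(c)] If $P$ has no colliders, (a) and (b) hold with $w_i(s)=e^{-(s+T)}$, and also with any $n$ greater than the length of $P$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:lower}. We will also use that $b$ is continuous. This holds because $Z_t$ is bounded and changes between $s$ and $t$ with probability at most $\Lambda|t-s|$.

\subsection{How far pre-trends can be extrapolated}

\begin{theorem}[The order of the bias is the path length]\label{thm:order}
Consider models for $G$ without foresight.
\begin{enumerate}
\item[(a)] For $k\ge1$ and $0<\delta\le T/k$,
\begin{equation}\label{eq:bound}
|\DID_k(\delta)-\tau(\delta)|\le\frac Hp\Big\{M_k\delta^k+2^k\sum_{P\text{ open}}\ \prod_{v\in P}(k\Lambda_v\delta)\Big\}
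=O\big(\delta^{\min(k,m)}\big).
\end{equation}
\item[(b)] If $m<\infty$ and pre-trends are parallel, then $b(t)-b(0)=O(t^m)$ as $t\downarrow0$.
\item[(c)] If $m<\infty$, some stable finite-state model has $b=0$ on $[-T,0]$, $b>0$ on $(0,T]$, and $b(t)/t^m\to c>0$ as $t\downarrow0$. In that model $\DID_k(\delta)$ has bias $b(\delta)$ for every $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:upper} with $I=[\delta-k\delta,\delta]$. The $k$th difference of $b_1$ is at most $\delta^k\sup|b_1^{(k)}|$ in absolute value, and that of $b_2$ is at most $2^k\sup|b_2|$. This proves (a). If pre-trends are parallel, the bias in (\ref{eq:did}) equals $b(\delta)-b(0)$ for every $k$. Taking $k=m$ proves (b). For (c), apply Lemma~\ref{lem:lower}(b) to a shortest open path and
\begin{equation}\label{eq:y}
y(t)=\int_{0<s_1<\dots<s_m<t}\ \prod_{i=1}^m w_i(s_i)\,ds .
\end{equation}
This function vanishes for $t\le0$, increases for $t>0$, and satisfies $\mathcal Dy=\1(t>0)$. Finally, $y(t)/t^m\to\prod_iw_i(0)/m!$.
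\end{proof}

The bound (\ref{eq:bound}) holds for all structural functions and selection rules. Each open path contributes the product of the expected numbers of updates of its nodes during the window. Thus a path matters little if it is long, or if one of its variables changes slowly.

\begin{remark}[Abrupt shocks]\label{rem:shock}
The proof of Lemma~\ref{lem:upper} does not use Assumption~\ref{asn:smooth} for nodes in $pa(A)\setminus X$. Suppose the mechanism of some $v\notin X$ changes abruptly in calendar time, in a way that $\lambda_t$ does not absorb. Parts (a) and (b) then remain valid after adding the arrow $v\to A$ to the diagram.
\end{remark}

\subsection{Which effects are identified}
Effects also need time to travel along a path. Comparing the two orders gives an identification criterion.

\begin{theorem}[Path-length criterion]\label{thm:id}
Consider models for $G$ without foresight, and let $\ell<\infty$. In each of them $\tau(t)=\theta t^\ell+O(t^{\ell+1})$ as $t\downarrow0$, for some constant $\theta$.
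\begin{enumerate}
\item[(a)] If $\ell<m$, then $\theta=\lim_{\delta\downarrow0}\delta^{-\ell}\,\DID_{\ell+1}(\delta)$.
\item[(b)] Let $X=\emptyset$, $m<\infty$ and $n=\max(\ell,m)$. There are two stable models with the same joint distribution of $A$ and the whole outcome process, such that $\tau=0$ in one and $\tau(t)=c(1-e^{-t})^n$ for $t>0$ in the other, where $c>0$.
\end{enumerate}
Hence, when only the treatment and the outcome are measured, $\theta$ is identified if and only if $\ell<m$.
\end{theorem}

\begin{proof}
We have $\tau(t)=p_1^{-1}\E\{\pi\1_E(Z_t^1-Z_t^0)\}$. A node can first differ between $S^1$ and $S^0$ only at one of its rings, and only if it is a child of $A$ or has a parent that already differs. So $Z_t^1=Z_t^0$ unless there are at least $\ell$ rings in $(0,t]$. More than $\ell$ rings have probability $O(t^{\ell+1})$, and exactly $\ell$ have probability $(\Lambda t)^\ell/\ell!+O(t^{\ell+1})$.

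Given exactly $\ell$ rings, the distribution of the sequence of nodes that ring does not depend on $t$. Their error densities are within $O(t)$ of the values at time $0$. From any given state, the probability that $X$ stays constant after $t$ is within $\Lambda t$ of the corresponding probability starting at $0$. The conditional mean of $\pi\1_EZ_t^a$ is therefore a constant plus $O(t)$, for $a=0,1$. This proves the expansion. Part (a) follows from (\ref{eq:bound}) with $k=\ell+1\le m$.

For (b), open paths have no colliders because $X=\emptyset$. Let $y(t)=e^{-nT}(1-e^{-t})^n/n!$ for $t>0$, and $y(t)=0$ otherwise. This is (\ref{eq:y}) with $n$ factors $w_i(s)=e^{-(s+T)}$. Lemma~\ref{lem:lower}(b,c) gives a first model with $\Pr(A=1)=1/2$, $\tau=0$ and $\mu_1-\mu_0=y$, where $\mu_a(t)=\E(Z_t\mid A=a)$.

In the second model, $A=U$ is a fair coin. Place a chain of $n$ coordinates along a shortest directed path from $A$ to $Y$, one in each node after $A$ and any remaining ones in $Y$. Each coordinate starts at $0$, has a rate-one clock, and is updated only at its first ring. The first becomes $1$ if treatment is then in force, and each later one copies its predecessor. Let $h$ be the last coordinate. It is $0$ without treatment; call its treated value $\zeta_t$. Then $\zeta_t=1$ exactly when the $n$ first rings occur in order within $(0,t]$, so $\tau(t)=\E(\zeta_t)=y(t)$.

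It remains to match the observed distributions. In the first model, add the residuals $e_t^0=0$ and $e_t^1=\tilde\zeta_t-y(t)$, where $\tilde\zeta$ is an independent copy of $\zeta$. In the second, take $\alpha=0$, $\lambda_t=\mu_0(t)$ and $e_t^0=e_t^1=\tilde Z_t-\mu_U(t)$. Here, given $U=a$, the process $\tilde Z$ is drawn independently from the first model's distribution of $Z$ given $A=a$. The observed outcomes are
\[
Z_t+A\{\tilde\zeta_t-y(t)\}\qquad\text{and}\qquad\tilde Z_t+A\{\zeta_t-y(t)\},
\]
and these processes have the same joint distribution with $A$.
\end{proof}

When treatment acts directly on the outcome, $\theta$ is the initial slope of the effect. For a binary outcome node it is the immediate effect on the net transition rate. Theorem~\ref{thm:id} shows that it is identified as long as there is no arrow $Y\to A$, whatever other confounding the diagram contains. Part (b) shows that when $\ell\ge m$, no other use of the treatment and outcome data can recover $\theta$.

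\subsection{When pre-trends are necessary and sufficient}
With stable mechanisms and no open path, these local statements become global.

\begin{theorem}[Equivalence of pre-trends and parallel trends]\label{thm:exact}
Consider stable models for $G$, either without foresight or allowing it. The following are equivalent:
\begin{enumerate}
\item[(i)] $m=\infty$;
\item[(ii)] in every such model, parallel pre-trends imply parallel trends;
\item[(iii)] in every such model, parallel trends implies parallel pre-trends.
\end{enumerate}
If they hold, $\tau(t)$ is identified for every $t\in(0,T]$, whether or not trends are parallel. If also $\sup_s\E(Y_s^2)<\infty$, then $\tau(t)$ can be estimated from $N$ independent, continuously observed units with error $O_p(N^{-1/2+\eta})$ for every $\eta>0$.
\end{theorem}

\begin{proof}
Under (i), Lemma~\ref{lem:upper} with $I=[-T,T]$ gives $b_2=0$ and $|b^{(k)}|\le(H/p)(2\Lambda)^k$ for all $k\ge1$. So $b$ is real analytic and is determined by its values on any subinterval. This gives (ii), (iii) and identification of $\tau=\gamma-b$.

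If $m<\infty$, Theorem~\ref{thm:order}(c) refutes (ii). To refute (iii), apply Lemma~\ref{lem:lower}(b) to
\[
y(t)=\int_{t<s_m<\dots<s_1<0}\ \prod_{i=1}^mw_i(s_i)\,ds .
\]
This function is positive for $t<0$ and zero for $t\ge0$, and $\mathcal Dy=(-1)^m\1(t<0)$.

For estimation, interpolate the sample gap by a polynomial at $k\ge2$ equally spaced points from $-T$ to $0$. Subtract the value of that polynomial at $t$ from the sample gap at $t$. The interpolation error for $b$ is at most $(H/p)(4\Lambda T)^k/k!$. The absolute Lagrange weights sum to at most
\[
\sum_{j=0}^{k-1}\frac{\{2(k-1)\}^{k-1}}{j!\,(k-1-j)!}\le(4e)^{k-1}.
\]
Given the group sizes $N_0$ and $N_1$, each sample gap has mean absolute error $O(N_0^{-1/2}+N_1^{-1/2})$, uniformly in time. For $k=\lceil\log N/\log\log N\rceil$, the interpolation error is $N^{-1+o(1)}$ and $(4e)^{k-1}=N^{o(1)}$.
\end{proof}

The condition $m=\infty$ allows time-invariant confounders to interact with the outcome's own past and to have an influence that grows or fades. By Theorem~\ref{thm:id}(b), if $\ell<\infty$ and only the treatment and outcome are measured, $m=\infty$ is also necessary for identifying $\tau(t)$ at any fixed $t>0$.

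\subsection{Foresight and staggered adoption}
Units may select on what their untreated future would be. In that case we can describe every restriction that the diagram places on the confounding curve.

\begin{theorem}[All possible confounding curves]\label{thm:class}
Allow foresight, let $m^*<\infty$, and fix $0<T'<T$. A function on $[-T,T']$ is the restriction of the confounding curve of some model for $G$ if and only if its $(m^*-1)$th derivative exists and is Lipschitz. Every such function arises from a stable finite-state model.
\end{theorem}

\begin{proof}
Open paths are weakly open, so Lemma~\ref{lem:upper} holds on every window with $\mathcal P$ the set of weakly open paths. As in Theorem~\ref{thm:order}(a), every $m^*$th difference of $b$ with spacing $\delta$ is then bounded by $c\delta^{m^*}$, with $c$ independent of the window. The same is true of the convolution of $b$ with a smooth probability density of small support, whose $m^*$th derivative is therefore bounded by $c$. Since $b$ is continuous, these convolutions converge to $b$. Hence the $m^*$th weak derivative of $b$ is bounded by $c$, which proves necessity. Sufficiency is Lemma~\ref{lem:lower}(a), because the $w_i$ are smooth and bounded away from zero on $[-T,T']$.
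\end{proof}

In particular, the diagram guarantees a bounded second derivative, the continuous-time form of the smoothness restriction of \citet{rambachan}, exactly when it has no arrow $Y\to A$.

\begin{remark}[Staggered adoption]
Suppose that at each date adoption depends on $U$ and on the past of $pa(A)$. Until a unit adopts, its trajectories are untreated. The conditional probabilities $\pi_1$ of adopting at time $0$ and $\pi_0$ of remaining untreated through a later date therefore both have the form (\ref{eq:select}) with $t_A=T$. The proof of Lemma~\ref{lem:upper} applies with $(\pi_1,\pi_0)$ in place of $(\pi,1-\pi)$. So the smoothness guarantee in Theorem~\ref{thm:class} also covers comparisons of a cohort with never-treated or not-yet-treated units, when both groups have positive probability.
\end{remark}

\subsection{Continuously evolving variables}
The order $\delta^m$ is not special to Poisson updating. Replace (\ref{eq:update}) by
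\begin{equation}\label{eq:sde}
dS_v=\mu_v(t,S_v,S_{pa(v)},U)\,dt+\sigma_v(t,S_v,S_{pa(v)},U)\,dB_v ,
\end{equation}
where the states are Euclidean and the Brownian motions $B_v$ are independent of each other and of $U$. Call a function of $(t,s,U)$ \emph{regular} if it is infinitely differentiable in $(t,s)$, and it and each derivative grow at most polynomially in $s$, uniformly in $t$ and $U$.

\begin{proposition}[Diffusions]\label{prop:sde}
Let $X=\emptyset$. Suppose that $\mu_v$ and $\sigma_v$ in (\ref{eq:sde}) are regular and uniformly Lipschitz in $s$, and that $S(-T)$ has all moments. Suppose also that $h$ is regular, not necessarily bounded, and that $\pi$ is a regular function of $U$ and $S_{pa(A)}(0)$. Then $\DID_k(\delta)-\tau(\delta)=O(\delta^{\min(k,m)})$ for every $k\ge1$.
\end{proposition}

The proof is in Appendix~\ref{app:sde}. We prove only this upper bound for diffusions.

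\subsection{Summary of conditions}
Table~\ref{tab:summary} collects the results. The three conditions of \citet{renson} play different roles here. Their first condition, that the outcome does not affect treatment, becomes $m\ge2$. By itself it justifies linear extrapolation to first order. Their second condition excludes a form of time-varying confounding, and its nearest counterpart is $m=\infty$. Between these two cases lies a sequence of diagrams in which each additional arrow on the shortest path adds one order of accuracy. Their third condition, that outcomes do not affect later outcomes, is not needed for any of our results.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\hline
Diagram & Best guaranteed bias at horizon $\delta$ & Identified from $A$ and the outcome\\
\hline
$m=1$ & order $\delta$ & $\theta$ for no value of $\ell$\\
$2\le m<\infty$ & order $\delta^m$, attained by $\DID_m$ & $\theta$ if and only if $\ell<m$\\
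$m=\infty$ & $O(\delta^k)$ for every $k$, by $\DID_k$ & $\theta$ for every $\ell$\\
$m=\infty$, stable & zero & the whole curve $\tau$\\
\hline
\end{tabular}
\caption{What pre-trends provide in the model of Section~\ref{sec:model}, without foresight or covariates.}
\label{tab:summary}
\end{table}

\section{Informativeness of pre-trends for Medicaid expansion}
We return to Figure~\ref{fig:medicaid}, with $X=\emptyset$. The purpose is to show how the criterion is used, and we do not claim that the diagram is correct.

\citet{renson} regard political lean as the main cause of expansion, but find no way to justify its having a constant additive association with uninsurance. Suppose that lean was the only systematic cause and was fixed during the study. Then it belongs to $U$, and $m=\infty$. Under stable mechanisms, Theorem~\ref{thm:exact} removes the need for a separate justification: parallel trends holds if and only if pre-trends are parallel, and the effect is identified in either case.

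If lean drifted over time and acted through labor policy and employment, then $m=4$. If budgets also influenced expansion, then $m=3$. If hospitals burdened by uninsured patients also did, then $m=2$. In all three cases, subtracting a linear pre-trend recovers the initial slope of the effect as the spacing shrinks. In the last case the outcome is an indirect cause of treatment. This is harmless to first order provided that hospital finances respond to uninsurance gradually. However, a quadratic pre-trend would not improve the guaranteed order.

Two possibilities would remove the guarantee. Legislators may have responded directly to current uninsurance, so that $m=1$. Also, other provisions of the Affordable Care Act began in 2014. If they acted on uninsurance directly and not as a common additive shift, Remark~\ref{rem:shock} again gives $m=1$. The criterion thus directs substantive discussion to these two questions.

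\section{Discussion}
In the continuous-time model studied here, the length of the shortest open backdoor path is the exact order to which pre-trends predict untreated post-trends. This gives higher-order DID and smoothness-based sensitivity analyses a basis in qualitative causal knowledge. It also shows that the onset of an effect can be identified while backdoor paths through unmeasured variables remain open.

The results have several limitations. First, for finite $m$ they concern short horizons. Theorem~\ref{thm:id}(b) shows that this cannot be avoided without more data or assumptions. The bound (\ref{eq:bound}) is useful only when outcomes are measured frequently relative to the rates $\Lambda_v$, and higher differences amplify sampling error. Second, path length is meaningful because each node has its own updates. Variables that change at the same instant must be merged into one node, and selection on the residual $e_t$ is excluded. Third, scale dependence is reduced but remains. Confounding through $Z_t$ need not be additive, but abrupt calendar shocks must either enter through $\lambda_t$ or be drawn as in Remark~\ref{rem:shock}. Finally, adjustment by stayers changes the target population and requires stayers to exist. Our non-identification result assumes that no covariates are measured, and it uses the freedom left in $\lambda_t$ and $e_t$. A complete identification theory with measured covariates and mediators remains open.

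\begin{appendices}

\section{Proof of Lemma \ref{lem:upper}}\label{app:upper}
By (\ref{eq:select}) and (\ref{eq:outcome}),
\begin{equation}\label{eq:psi}
b(t)=\text{constant}+\E(\psi Z_t),\qquad
\psi=\1_E\Big(\frac{\pi}{p_1}-\frac{1-\pi}{p_0}\Big),\qquad|\psi|\le\frac1p .
\end{equation}

\emph{Step 1: removing the arrows out of $X$.}
Hold the variables in $X$ at their initial values. When the clock of $x\in X$ rings, draw the error as usual, and raise a \emph{flag} if the update would have changed $x$. The new system agrees with the old one until the first flag, and $E$ is the event that no flag is raised. So $\E(\psi Z_t)$ is unchanged, and we work with the new system. The states of $X$ are now functions of $U$. Updates therefore depend on one another only along the graph $G'$ obtained by deleting $A$ and all arrows out of $X$. Moreover, $\pi$ depends only on $U$ and the trajectories of $W=pa(A)\setminus X$.

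Let $K$ be the set of nodes that ring in $(t_0,t_1]$. Let $B$ be the event that $K$ contains all nodes, other than $A$, of some path in $\mathcal P$. Define $b_2(t)=\E(\psi Z_t\1_B)$ and $b_1=b-b_2$. Independence of the clocks and a union bound give the stated bound on $b_2$.

\emph{Step 2: a graphical fact.}
Fix a value of $K$ for which $B$ fails. Let $R\subseteq V$ be the set of ancestors of $X$ if $t_1\ge t_A$, and of $X\cup\{A\}$ otherwise. Let $D_W$ be the set of nodes with a directed path to $W$ in $G'$ that lies entirely in $K$, allowing paths of length zero. Define $D_Y$ in the same way with $Y$ in place of $W$, and put
\[
D=D_W\cup D_Y\cup(R\cap K).
\]
Any $G'$-parent of a node in $D$ is either in $D$ or outside $K$. Let $C$ be the connected component of $Y$ in the subgraph of $G'$ induced by $D$, ignoring directions. If $Y\notin K$, let $C=\emptyset$. We claim that
\begin{equation}\label{eq:disjoint}
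C\cap W=\emptyset .
\end{equation}

Suppose not. If $D_W$ and $D_Y$ intersect, choose a common node $u$ that minimizes the total length of its directed paths within $K$ to $W$ and to $Y$. By minimality these paths meet only at $u$. They form a backdoor path $A\leftarrow\cdots\leftarrow u\to\cdots\to Y$ with no colliders.

If $D_W$ and $D_Y$ are disjoint, both meet $C$. Take a shortest path within $D$, ignoring directions, from some $u\in D_W$ to some $u'\in D_Y$. Its interior nodes lie outside $D_W\cup D_Y$, and hence in $R$. Extend it by a directed path from $u$ through $D_W$ to $A$, and by one from $u'$ through $D_Y$ to $Y$. The result is a backdoor path. Its colliders lie strictly between $u$ and $u'$, so they belong to $R$.

In both cases, each non-collider has an outgoing arrow in $G'$ or belongs to $W$, so it is not in $X$. We have found a path of $\mathcal P$ within $K$. This contradiction proves (\ref{eq:disjoint}).

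\emph{Step 3: selection does not depend on the ring times in $C$.}
Let $\mathcal F_t$ be generated by $U$ and all rings and errors up to time $t$. In $\E(\psi Z_t\1_{B^c})$, $t\in I$, we may replace $\psi$ by $\Psi=\E(\psi\mid\mathcal F_{t_1})$. After $t_1$, the weight $\psi$ involves only flags and, if $t_1<t_A$, the trajectories of $W$. These are generated by the nodes in $R$. The set $R$ contains all parents of its members, so given $U$ it evolves as a Markov process on its own. Hence $\Psi$ is a function of four things: the history up to $t_0$, the trajectories of $W$ on $I$, whether a flag is raised in $I$, and $S_R(t_1)$.

Condition on $\mathcal F_{t_0}$ and on the number of rings of each clock in $I$. This fixes $K$, and nodes outside $K$ are constant on $I$. Every $G'$-parent of a node in $C$ is in $C$ or outside $K$, and the same is true with $D\setminus C$ in place of $C$. These two sets therefore evolve independently on $I$. Condition further on the ring times and errors of $D\setminus C$ in $I$, and on the order in which the nodes of $C$ ring.

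Let $s_1<\dots<s_r$ be the ring times of $C$ in $I$, and let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_r)$ be their errors. The functions $f_v$ have no time argument. So the successive states of $C$, and the flags raised in $C$, depend on $\varepsilon$ but not on the times. Let $z_j(\varepsilon)$ be the value of $Z$ after $j$ of these rings. We have $X\cap K\subseteq R\cap K\subseteq D$, and (\ref{eq:disjoint}) gives $W\cap K\subseteq D\setminus C$. It follows that $\Psi=\Psi(\varepsilon)$ does not depend on the times either.

The conditional density of $(s,\varepsilon)$ is $r!\,|I|^{-r}\prod_{i=1}^rq_i(s_i)$. Here $q_i(s)$ is the error density for the $i$th ring, evaluated at $\varepsilon_i$, at time $s$, and at the states produced by $\varepsilon_1,\dots,\varepsilon_{i-1}$. The conditional mean of $\Psi Z_t$ is thus
\begin{equation}\label{eq:bern}
\frac{r!}{|I|^r}\int_{[0,1]^r}\Psi(\varepsilon)\sum_{j=0}^rz_j(\varepsilon)\,\Phi_{j,j}(t)\,d\varepsilon ,
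\end{equation}
where, for $0\le i\le j\le r$ and with empty integrals equal to $1$,
\[
\Phi_{i,j}(t)=\int_{t_0<s_1<\dots<s_i<t}\ \prod_{a=1}^iq_a(s_a)\,ds\ \times
\int_{t<s_{j+1}<\dots<s_r<t_1}\ \prod_{a=j+1}^rq_a(s_a)\,ds .
\]

\emph{Step 4: bounding derivatives.}
Let $Q\ge1$ bound the error densities of the nodes outside $W$ and their first $k$ derivatives in $t$. Omitting terms whose indices are out of range, we have
\[
\Phi_{i,j}'=q_i\,\Phi_{i-1,j}-q_{j+1}\,\Phi_{i,j+1}.
\]
By induction, the $k$th derivative of $\sum_jz_j\Phi_{j,j}$ has the form $\sum_{d=0}^k\sum_ic_{i,d}\Phi_{i,i+d}$. Each differentiation replaces $c_{i,d}$ by
\[
c_{i,d}'+q_{i+1}c_{i+1,d-1}-q_{i+d}c_{i,d-1}.
\]
Hence $|c_{i,d}|\le H\kappa$, where $\kappa$ depends only on $k$ and $Q$. For $d\le r$, the binomial theorem gives
\[
\sum_i\Phi_{i,i+d}(t)\le Q^{r-d}\sum_{i=0}^{r-d}\frac{(t-t_0)^i(t_1-t)^{r-d-i}}{i!\,(r-d-i)!}=\frac{(Q|I|)^{r-d}}{(r-d)!}.
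\]
The $k$th derivative of (\ref{eq:bern}) is therefore bounded in absolute value by
\[
\frac{H\kappa}p\sum_{d=0}^k|I|^{-d}\,r(r-1)\cdots(r-d+1)\,Q^{r-d}.
\]
This expression increases with $r$, and $r$ is at most the total number $\bar r$ of rings in $I$. Since $\bar r$ is Poisson with mean $\Lambda|I|$,
\[
\E\{\bar r(\bar r-1)\cdots(\bar r-d+1)Q^{\bar r-d}\}=(\Lambda|I|)^de^{(Q-1)\Lambda|I|}.
\]
Dominated convergence allows differentiation under the expectation, and we may take $M_k=\kappa e^{2(Q-1)\Lambda T}\sum_{d=0}^k\Lambda^d$. For stable mechanisms, $Q=1$, only the term $d=k$ occurs, and $\kappa=2^k$. This gives $M_k=(2\Lambda)^k$. \qed

\section{Proof of Lemma \ref{lem:lower}}\label{app:lower}
\emph{Step 1: the dynamics.}
We build a directed tree of \emph{cells}. Each cell is a coordinate of the state of one node of $G$ and has its own rate-one clock. The clock of a node is the superposition of the clocks of its coordinates, and the error in (\ref{eq:update}) selects which coordinate is updated. Unused nodes have a single state.

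Put cell $i$ in $v_i$, for $i=1,\dots,n$, and join consecutive cells by the arrows of $P$. Let the \emph{target} be $X$ if $P$ is open, and $X\cup pa(A)$ otherwise. To each collider attach a chain of new cells that follows a shortest directed path in $G$ to the target. Call the last cell of this chain \emph{terminal}. If the collider is already in the target, its own cell is terminal. Different chains may pass through the same node, but they use different cells. Only terminal cells can lie in $X$. Call those that do \emph{detectors}, and call all other cells \emph{ordinary}.

An ordinary cell has value $0$ until its first ring. It then records that it has rung and takes the product of the current values of its parents in the tree. A cell without parents takes an independent fair sign instead. After that the cell never changes. Its first ring time has density $e^{-(s+T)}$, which we call its \emph{weight}. Write $\xi_i(t)$ for the value of cell $i$.

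A detector starts at $0$. At each ring it switches permanently to $1$ with probability $(1-\Pi_t)/2$, where $\Pi_t$ is the current product of its parents' values. So $E$ is the event that no detector switches. Let $\Pi=\Pi_T$, and when $\Pi\ne0$ let $s_*$ be the time at which the product became nonzero. Given the ordinary cells, the detectors are independent, and each stays at $0$ with probability
\begin{equation}\label{eq:survive}
\exp\Big\{-\frac12\int_{-T}^T(1-\Pi_s)\,ds\Big\}
=e^{-T}\cosh\frac{\Pi(T-s_*)}2+\Pi\int_{s_*}^T\frac{e^{-T}}2\cosh\frac{T-s}2\,ds .
\end{equation}
When $\Pi=0$, the right side is read as $e^{-T}$. The first term on the right does not depend on the signs. We call the last integrand the weight of a detector.

\emph{Step 2: the association carried by the path.}
Let $\varphi$ be measurable with $|\varphi|\le1$. Let $\chi$ be the product of $\varphi(s_1)\xi_1(T)$, where $s_1$ is the first ring time of cell $1$, and the values at time $T$ of all ordinary terminal cells. It is a function of the trajectories of $pa(A)$. Define $F(t)=\E\{\chi\,\xi_n(t)\1_E\}$.

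If $P$ has $c$ colliders, there are $c+1$ cells without parents, and they alternate with the colliders along $P$. Let $\omega_0,\dots,\omega_c$ be their signs in order. Whether a value is nonzero depends only on the ring times. When nonzero, $\xi_1=\omega_0$ and $\xi_n=\omega_c$, and the terminal cell of the $j$th collider receives the product $\omega_{j-1}\omega_j$.

Replace $\1_E$ by the product of the expressions (\ref{eq:survive}) and expand. Each term is a function of the ring times multiplied by $\omega_0\omega_c\prod_j\omega_{j-1}\omega_j$, where $j$ runs over a subset of the colliders. Its mean over the signs is zero unless that subset contains every collider. Therefore
\begin{equation}\label{eq:F}
F(t)=\int_{[-T,T]^n}\varphi(s_1)\,\1(s_n\le t)\prod_{i\to j}\1(s_i<s_j)\prod_{i=1}^nw_i(s_i)\,ds ,
\end{equation}
where $i\to j$ runs over the arrows between cells $1,\dots,n$. For a cell that is not a collider, $w_i(s)=e^{-(s+T)}$. For a collider, $w_i(s)$ is its own weight multiplied by the integral of the product of the weights of its attached chain, over increasing times in $(s,T)$. These functions are smooth and positive on $[-T,T)$, and they do not depend on $\varphi$.

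We can evaluate (\ref{eq:F}) one coordinate at a time. Put $F_1=\varphi$, and
\[
F_{i+1}(s)=\int_{-T}^sw_iF_i\ \text{ if } i\to i+1,\qquad
F_{i+1}(s)=\int_s^Tw_iF_i\ \text{ if } i\leftarrow i+1 .
\]
Then $F(t)=\int_{-T}^tw_nF_n$. So $F$ has a locally Lipschitz $(n-1)$th derivative, and $\mathcal DF=\beta\varphi$ almost everywhere, for a sign $\beta$ determined by $P$.

\emph{Step 3: the constants of integration.}
Let $\mathcal N$ be the linear span of $1$ and the functions $(t+T)^je^{-\rho(t+T)}$, for integers $j\ge0$ and real $\rho>0$. We show that every solution $g$ of $\mathcal Dg=\text{constant}$ belongs to $\mathcal N$. Such solutions are linear combinations of $1$ and
\[
g_i(t)=\int_{-T<s_i<\dots<s_n<t}\ \prod_{j=i}^nw_j(s_j)\,ds,\qquad i=1,\dots,n .
\]
Each $w_j$ is a finite sum of polynomials times exponentials $e^{as}$. Multiplication adds exponents, and integration introduces no new exponent except $0$. So the exponents of $w_j$ are at most $a_j$, where $a_j=1/2$ for a collider and $a_j=-1$ otherwise. By induction, the exponents of $g_i'$ are at most $\max_{j\ge i}(a_j+\dots+a_n)$. This maximum is negative, because every collider is followed by a cell that is not a collider. Hence $g_i\in\mathcal N$.

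A Poisson counter of rate $\rho$, started at time $-T$ and stopped at the value $j+1$, equals $j$ at time $t$ with probability $\{\rho(t+T)\}^je^{-\rho(t+T)}/j!$. Thus every $g\in\mathcal N$ can be written as $g(t)=\E(\Xi_t)$, where $\Xi_t$ is a fixed function of finitely many such counters. We store these counters in the node $Y$, independently of the cells.

\emph{Step 4: selection and outcome.}
Write $\mathcal Dy=\varphi+\text{constant}$ almost everywhere on $J$, with $\varphi$ bounded and zero outside $J$. After rescaling $y$, which only rescales $h$, we may assume $|\varphi|\le1$. By Steps 2 and 3, $y-\beta F=\E(\Xi_t)$ on $J$ for suitable counters. Let $U$ be an independent fair sign, take $\alpha=\lambda_t=e_t^a=0$, let treatment change no mechanism, and set
\[
\pi=\frac12+\frac{\chi+U}8,\qquad Z_t=2\Pr(E)\,\beta\,\xi_n(t)+2U\,\Xi_t .
\]
Reversing all the signs $\omega_j$ reverses $\chi$ and leaves the detectors unchanged, so $\E(\chi\1_E)=0$. Hence $p_0=p_1=\Pr(E)/2>0$, and the weight in (\ref{eq:psi}) is $\psi=\1_E(\chi+U)/\{2\Pr(E)\}$. Since $U$ is independent of the cells and counters,
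\[
b(t)=\E(\psi Z_t)=\beta F(t)+\E(\Xi_t)=y(t),\qquad t\in J .
\]
All mechanisms are stable and have finitely many states. This proves (a).

For (b), choose the constant so that $\varphi=0$ on $(0,T]$. Since $P$ is open, all terminal cells are detectors. Then $\chi=\varphi(s_1)\xi_1(0)$ is determined by the trajectory of $v_1$ up to time $0$. For (c), all weights equal $e^{-(s+T)}$ when there are no colliders. To increase $n$, append further ordinary cells inside $Y$, each having the preceding cell as its parent. A node may depend on its own state, so the same argument applies. \qed

\section{Proof of Proposition \ref{prop:sde}}\label{app:sde}
Let $n=\min(k,m)$. It suffices to show that $b(t)$ equals one polynomial of degree less than $n$, up to $O(|t|^n)$, on both sides of $0$. As in (\ref{eq:psi}), we may take $b(t)=\E[\psi\{S(0)\}h\{S(t)\}]$ with $\psi$ regular, suppressing $U$. Let
\[
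L=\partial_t+\sum_v\Big\{\mu_v\cdot\nabla_v+\tfrac12\operatorname{tr}(\sigma_v\sigma_v^\top\nabla_v^2)\Big\}.
\]
Regular functions are closed under products and under $L$, and all moments of $S(t)$ are bounded on $[-T,T]$. Dynkin's formula can therefore be applied repeatedly. Put $c_{i,j}(t)=\E[(L^i\psi\cdot L^jh)\{t,S(t)\}]$, which is a smooth function of $t$.

Apart from $t$ and $U$, the function $L^i\psi$ depends only on nodes with a directed path of at most $i$ arrows to $pa(A)$. Likewise, $L^jh$ depends only on nodes with a directed path of at most $j$ arrows to $Y$. As in Step 2 of Appendix~\ref{app:upper}, a common node would give a backdoor path without colliders of length at most $i+j+1$. So for $i+j\le n-2$ the two functions depend on disjoint sets of nodes. For any regular $f$ and $g$,
\[
L(fg)-fLg-gLf=\sum_v(\nabla_vf)^\top\sigma_v\sigma_v^\top\nabla_vg ,
\]
and the right side vanishes for such a pair. Hence
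\begin{equation}\label{eq:leibniz}
c_{i,j}'=c_{i+1,j}+c_{i,j+1}\qquad(i+j\le n-2).
\end{equation}

For $t\ge0$, expanding $h\{S(t)\}$ from time $0$ gives
\begin{equation}\label{eq:right}
b(t)=\sum_{j<n}\frac{t^j}{j!}c_{0,j}(0)+O(|t|^n).
\end{equation}
For $t\le0$, expanding $\psi\{S(0)\}$ from time $t$ gives $b(t)=\sum_{i<n}(-t)^ic_{i,0}(t)/i!+O(|t|^n)$. Expand each $c_{i,0}$ about $0$ to degree $n-1-i$, using (\ref{eq:leibniz}). This yields
\[
b(t)=\sum_{i+r+j<n}\frac{(-1)^i\,t^{i+r+j}}{i!\,r!\,j!}\,c_{i+r,j}(0)+O(|t|^n).
\]
Since $\sum_{i+r=d}(-1)^i/(i!\,r!)=0$ for $d\ge1$, only the terms with $i=r=0$ remain. So (\ref{eq:right}) also holds for $t\le0$. The $k$th difference in (\ref{eq:did}) annihilates the polynomial, leaving $O(\delta^n)$. \qed

\end{appendices}
\end{document}
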